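\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{importedtheorem}[theorem]{Imported Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Peel}{\mathrm{Peel}}
\newcommand{\Visit}{\mathrm{Visit}}
\newcommand{\Yr}{Y_{\mathrm{root}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Stochastic Norm Estimation\\ for Tree Tensor Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutch++ estimates the squared Frobenius norm of an implicit matrix to relative error $\eps$ from $O(1/\eps)$ matrix-vector products. We consider the same task for a tree tensor network with $n$ cores, each of order at most a constant $\Delta$. A query contracts all but one leg of a core with vectors. Sketching solves this problem with $O(n^2/\eps^2)$ queries. We give an unbiased estimator that succeeds with constant probability after
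\[
O\big(n^2+n^{2-1/\Delta}\,\eps^{-2+2/\Delta}\big)
\]
queries, with no assumption on dimensions or spectral decay. For every tree whose cores all have order $\Delta\ge3$, and with dimensions unrestricted, we prove that every adaptive algorithm needs this many queries, up to a factor $\log n$ in the first term. In particular, binary trees have complexity $\Theta(n^{5/3}\eps^{-4/3})$ when $\eps\le n^{-1/4}$. A second estimator is optimal for every mixture of orders between $3$ and $\Delta$ when $\eps\le1/n$. As a consequence, the norm of any tensor network, with or without cycles, can be estimated by running each step of a single-entry contraction (or its adjoints) $O(n+n^{2/3}\eps^{-4/3})$ times, together with dense linear algebra on the results.
\end{abstract}

\section{Introduction}

Many quantities in numerical linear algebra and physics are sums of exponentially many squares, in which any one term is much cheaper than the sum. Examples include the norm of a tensor network state, the distance between two tensors in hierarchical Tucker format, and the probability that a noisy quantum circuit produces a given output. Each has the form
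\[
p=\|X\|_F^2=\sum_u X(u)^2,
\]
where the tensor $X$ is defined by a composition of multilinear operations.

When $X$ is a matrix, computing $p=\tr(X^TX)$ is an instance of implicit trace estimation. The Girard--Hutchinson estimator \cite{Gir87,Hut90} finds a $(1\pm\eps)$ approximation with $O(1/\eps^2)$ matrix-vector products. Meyer, Musco, Musco and Woodruff \cite{MMMW21} showed that their Hutch++ algorithm needs only $O(1/\eps)$. We ask how much of this improvement survives when the matrix is replaced by a whole multilinear computation.

We use the following model. A \emph{tree network} consists of $n$ real tensors $A_v$, called \emph{cores}, each with between $2$ and $\Delta$ legs. The number of legs is the \emph{order} of the core. Some legs are joined in pairs, called \emph{bonds}, which form a tree on the cores. The other legs are \emph{open}. Summing over the bonds gives a tensor $X$ with one index per open leg. The algorithm knows the tree and the dimensions of the legs. In one \emph{query}, it picks a core, supplies a vector for every leg but one, and receives the resulting vector on the remaining leg. For a single core of order two, queries are products with $X$ and $X^T$. Throughout, $\Delta$ is a constant on which asymptotic notation may depend, and $0<\eps\le1/4$.

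Hutch++ does not apply directly. One can flatten $X$ into a matrix, but the network only multiplies this matrix cheaply by structured vectors, such as tensor products. The vectors produced by a low-rank approximation step need not have that structure.

\subsection{The Recursive Sketch}

The standard approach sketches the network from the leaves up. Choose an open leg as the root, and call bonds and open legs \emph{edges}. Each core $v$ then has a parent edge $e$ and child edges $e_1,\dots,e_c$. Set $Y_e=I$ on every open leg other than the root. On the parent edge $e$ of $v$, let $Y_e$ be the matrix with the $M$ columns
\begin{equation}\label{eq:sketch}
\frac1{\sqrt M}\,A_v\big(\,\cdot\,,\;Y_{e_1}g_{j,1},\dots,Y_{e_c}g_{j,c}\big),\qquad j=1,\dots,M,
\end{equation}
where the $g_{j,i}$ are fresh standard Gaussian vectors. This takes $M$ queries per core. The estimate $\|\Yr\|_F^2$ is unbiased and has relative variance $O(n/M)$ for $M\ge n$. So it gives a $(1\pm\eps)$ approximation with $O(n^2/\eps^2)$ queries.

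\subsection{Our results}

We show that the exponent $2$ can be lowered on every tree of bounded degree, however large or deep.

\begin{theorem}\label{thm:main}
For any tree network with $n$ cores of order at most $\Delta$, Algorithm~\ref{alg:peel} with a suitable $k$ makes
\[
O\big(n^2+n^{2-1/\Delta}\,\eps^{-2+2/\Delta}\big)
\]
queries and returns $W$ with $\E W=p$ and $\Pr[\,|W-p|\le\eps p\,]\ge3/4$. If $\eps\ge n^{-1/(2\Delta-2)+\gamma}$ for a constant $\gamma>0$, then $O(n^2/\log(2n))$ queries suffice.
\end{theorem}

The algorithm uses the sketch only as a guide for sampling an entry of $X$. It starts from an entry of the fully sketched network and peels off the sketch one core at a time, correcting an importance weight as it goes. To peel a core it must sample from a tensor of order at most $\Delta-1$, which it does by calling itself.

\begin{algorithm}[H]
\caption{$\Peel_\Delta$}\label{alg:peel}
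\textbf{input}: Query access to a vector, or to a tree network with orders at most $\Delta$. An integer $k$.\\
\textbf{output}: An index $U$ of $X$ and an estimate $W$ of $\|X\|_F^2$.
\begin{algorithmic}[1]
\STATE If $X$ is a vector, read it. Return $W=\|X\|_2^2$ and $U$ with $\Pr[U=u]\propto X(u)^2$.
\STATE Compute the sketch \eqref{eq:sketch} with $M=k^{\Delta-1}$. If $\Yr=0$, return $W=0$.
\FOR{$s=1,\dots,k$}
\STATE Draw the root index $i$ of $U_s$ in proportion to the squared norm of row $i$ of $\Yr$.
\STATE Set $W_s=\|\Yr\|_F^2$. Call $\Visit(\text{root core},\ i\text{th standard basis vector})$.
\ENDFOR
\STATE \textbf{return} $W=\frac1k\sum_sW_s$ and $U=U_s$, where $s$ is drawn in proportion to $W_s$.
\end{algorithmic}
\medskip
$\Visit(v,z)$, for a core $v$ with parent edge $e$ and child edges $e_1,\dots,e_c$:
\begin{algorithmic}[1]
\STATE Let $B$ be the implicit tensor $B(y_1,\dots,y_c)=A_v(z,Y_{e_1}y_1,\dots,Y_{e_c}y_c)$.
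\STATE Let $(J,\widehat H)=\Peel_{\Delta-1}(B,k)$, with fresh randomness. Multiply $W_s$ by $\widehat H/\|Y_e^Tz\|_2^2$.
\STATE For each $i$, let $x_i$ be column $J_i$ of $Y_{e_i}$.
\FOR{$i=1,\dots,c$}
\STATE If $e_i$ is open, record $J_i$ as its index in $U_s$.
\STATE If $e_i$ leads to a core $w$, set $x_i=\Visit\big(w,\ A_v(z,x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots,x_c)\big)$.
\ENDFOR
\STATE \textbf{return} $A_v(\,\cdot\,,x_1,\dots,x_c)$.
\end{algorithmic}
\end{algorithm}

Taking the median of $O(\log(1/\delta))$ repetitions reduces the failure probability to $\delta$. Our second result shows that both terms in Theorem~\ref{thm:main} are needed. It holds for each tree separately.

\begin{theorem}\label{thm:lower}
Fix any tree with $n$ cores whose orders lie between $3$ and $\Delta$, and let $n_q$ be the number of cores of order $q$. Suppose an adaptive randomized algorithm returns a $(1\pm\eps)$ approximation to $p$ with probability at least $3/4$, for all dimensions and all cores on this tree. Then in the worst case it makes
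\[
\Omega\Big(\frac{n^2}{\log(2n)}+\sum_q n_q^{2-1/q}\,\eps^{-2+2/q}\Big)
\]
queries.
\end{theorem}

When all cores have order $\Delta\ge3$, the two theorems agree within a factor $O(\log(2n))$ for all $n$ and $\eps$. They agree within a constant when $\eps\le n^{-1/(2\Delta-2)}$, and also when $\eps\ge n^{-1/(2\Delta-2)+\gamma}$. Thus the optimal exponent of $1/\eps$ is $2-2/\Delta$, and the exponent $1$ of Hutch++ is the case $\Delta=2$ of the same formula. The lower bound allows queries with arbitrary real entries. Its hard instances have dimensions that can be exponential in $n$.

Theorem~\ref{thm:main} charges every core for the largest order in the tree. A different estimator charges each core only for its own order.

\begin{theorem}\label{thm:mixed}
For any tree network with orders at most $\Delta$, of which $n_q$ equal $q$, there is an unbiased estimator that is a $(1\pm\eps)$ approximation to $p$ with probability at least $3/4$ and makes
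\[
O\Big(\frac{n^2}{\eps}+\sum_q n_q^{2-1/q}\,\eps^{-2+2/q}\Big)
\]
queries. This matches Theorem~\ref{thm:lower} up to a constant if all orders are at least $3$ and $\eps\le1/n$.
\end{theorem}

\noindent\textbf{Networks with cycles.} An entry of a general tensor network is computed by contracting two tensors at a time. These bilinear steps form a tree network with $\Delta=3$. So the upper bound with exponent $4/3$ applies to every tensor network and every contraction order, with the contraction steps as queries. Section~\ref{sec:general} gives the statement and the running time. Our results are theoretical, and we report no experiments.

\subsection{Prior Work}

\textbf{Upper bounds.} Hutch++ has been refined in \cite{PCK22,ETW24}. For the Frobenius norm of a matrix, Chen, Halikias, Musco and Persson \cite{CHMP26} obtain the $O(1/\eps)$ bound non-adaptively with an estimator called Hutch\#. The formula behind Theorem~\ref{thm:mixed} reduces to theirs on a product of two matrices. Its general form follows the Bethe approximation for graphical models \cite{YFW05}.

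Recursive sketches with polynomial dependence on $n$ go back to Ahle et al.\ \cite{AKK20}. They have been developed for tensor networks in \cite{MS22,MWZ24,HNGN26,CDF26}, and \eqref{eq:sketch} is a version of this idea. The resulting norm estimates converge at the Monte Carlo rate, and we know of no earlier bound below $1/\eps^2$ for general tree networks. Trace estimation with tensor train probe vectors is studied in \cite{CEMT26,BKO26}. There the oracle multiplies by the entire matrix, and \cite{BKO26} obtains an $O(1/\eps)$ bound under a spectral decay condition.

Several ingredients of Algorithm~\ref{alg:peel} are known. Woodruff and Zandieh \cite{WZ20} use sketches to sample rows of tensor products one index at a time. Unbiased sampling has been combined with approximate network contraction in \cite{Fer15,FMP23}. Calling one properly weighted sampler inside another is the basis of nested sequential Monte Carlo \cite{NLS15}. Our contribution is the peeling scheme and a worst-case analysis in which the errors of sketching and sampling multiply.

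\medskip\noindent\textbf{Lower bounds.} Following \cite{MMMW21}, lower bounds for trace estimation were sharpened and extended in \cite{JPWZ21,WZZ22,Mey24}. The $\eps$-dependent part of Theorem~\ref{thm:lower} is a Gaussian testing argument in that tradition. The other part uses the fact that a random product vector is unusually close to orthogonal to structured tensors. Meyer, Swartworth and Woodruff \cite{MSW25} used this phenomenon against Kronecker queries. We combine it with additive secret sharing, which limits an arbitrary algorithm to structured measurements.

\section{Preliminaries}

\textbf{Notation.} We identify a tensor with its multilinear form. Legs that receive no vector are left free. We write $X(u)$ for the entry at a multi-index $u$ and $\Pi_L$ for the orthogonal projection onto a subspace $L$. Pinsker's inequality states that $D_{TV}\le\sqrt{D_{KL}/2}$.

\medskip\noindent\textbf{Gaussian contractions.} We need two moment bounds, which are proven in Appendix~\ref{app:moments}.

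\begin{lemma}\label{lem:moments}
Let $1\le c\le\Delta$, and let all the vectors $g$ below be independent standard Gaussians.
\begin{enumerate}
\item[(a)] If $B$ has at least $c$ legs, then $\E\|B(g_1,\dots,g_c)\|_F^2=\|B\|_F^2$ and $\E\|B(g_1,\dots,g_c)\|_F^4\le3^c\|B\|_F^4$.
\item[(b)] For $B$ of order $c$, let $h(B)=\frac1M\sum_{j=1}^MB(g_{j,1},\dots,g_{j,c})^2$. There is a constant $\lambda_\Delta\ge1$ such that, for $M\ge\lambda_\Delta$ and any $B\neq0$ and $B'$ of the same shape,
\[
\E\,\frac{h(B')}{h(B)}\le\Big(1+\frac{\lambda_\Delta}M\Big)\frac{\|B'\|_F^2}{\|B\|_F^2}.
\]
Here the numerator and denominator use the same Gaussian vectors.
\end{enumerate}
\end{lemma}

\section{Complexity Analysis}

We begin with the intuition for $\Delta=3$. Each layer of the sketch perturbs a squared norm by a factor with variance $O(1/M)$. In $\Visit$, the tensor $B$ is a matrix, so its squared norm can be estimated to the same variance with only $O(\sqrt M)$ queries. This is the Hutch++ rate. One pass through the tree therefore costs $O(\sqrt M)$ queries per core and gives a weight with relative variance $O(n/M)$.

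This is no more accurate than the sketch itself. However, the weight is unbiased \emph{even after conditioning on the sketch}. For the price of the sketch we can average $\sqrt M$ passes, and the relative variance falls to $O(n/M^{3/2})$.

For the recursion we need to control the weight jointly with the index that is returned.

\begin{definition}
An \emph{$\eta$-sampler} for $X$ returns a random index $U$ and a weight $W\ge0$ such that, for every $u$,
\[
\E\big[W\,\one_{U=u}\big]=X(u)^2
\qquad\text{and}\qquad
\E\big[W^2\,\one_{U=u}\big]\le(1+\eta)\,X(u)^2\,\|X\|_F^2 .
\]
If $X\ne0$, we also require $W>0$ almost surely, which implies $X(U)\ne0$ almost surely.
\end{definition}

Summing over $u$ shows that $\E W=p$ and $\Var W\le\eta p^2$.

\begin{theorem}\label{thm:sampler}
For every $\Delta$ there is a constant $C_\Delta$ such that, for all $k\ge C_\Delta$, $\Peel_\Delta$ makes $O(k^{\Delta-1})$ queries to each core and is an $\eta$-sampler with
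\[
\eta=\frac1k\Big(\exp\big(C_\Delta n/k^{\Delta-1}\big)-1\Big).
\]
\end{theorem}

\begin{proof}
On a vector, the algorithm makes one query and is a $0$-sampler. So take $C_1=0$, set $C_\Delta=\lambda_\Delta+2C_{\Delta-1}$, and use induction on $\Delta$. A query to $B$ costs one query to $A_v$. Hence the number $Q_\Delta$ of queries per core satisfies $Q_\Delta\le k^{\Delta-1}+k(Q_{\Delta-1}+\Delta)$, which gives the query bound. Each recursive call acts on a vector or a single core. By induction and the inequality $e^x-1\le2x$ on $[0,1]$, it is an $\eta'$-sampler with $\eta'=2C_{\Delta-1}/M$. Set
\[
\beta=(1+\eta')(1+\lambda_\Delta/M)\le\exp(C_\Delta/M).
\]
If $X=0$, then $\Yr=0$ and there is nothing to prove. Assume $X\neq0$.

\medskip\noindent\emph{Partially sketched networks.}
Number the cores $v_1,\dots,v_n$ in the order in which they are visited. This order is deterministic and puts each core before its descendants. Let $X_0=\Yr$. For $t\ge1$, let $X_t$ be the contraction of $v_1,\dots,v_t$, in which each child edge $e$ that does not lead to one of these cores is capped with $Y_e$. An index of $X_t$ consists of a root index and a column index for each capped edge. Note that $X_n=X$. Write $P_t=\|X_t\|_F^2$.

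Let $\cF_t$ be generated by the Gaussians used in \eqref{eq:sketch} at $v_{t+1},\dots,v_n$. Then $\cF_0\supseteq\dots\supseteq\cF_n$, the whole sketch is $\cF_0$-measurable, and $X_t$ is $\cF_t$-measurable.

Let $e$ be the parent edge of $v_t$. Write an index of $X_{t-1}$ as $(a,j)$, where $j$ is the column of $Y_e$. Write an index of $X_t$ as $(a,J)$, where $J$ lists the columns on the child edges of $v_t$. Define
\[
h(a)=\sum_jX_{t-1}(a,j)^2,\qquad H(a)=\sum_JX_t(a,J)^2 .
\]
By \eqref{eq:sketch}, $h(a)$ is the quantity $h(B)$ of Lemma~\ref{lem:moments}(b) for $B=X_t(a,\cdot)$, with Gaussians that are independent of $\cF_t$. In particular, almost surely $h(a)>0$ exactly when $H(a)>0$. Since $P_{t-1}=\sum_{a'}h(a')$ and $P_t=\sum_{a'}H(a')$, the lemma gives
\begin{equation}\label{eq:ratio}
\E\Big[P_{t-1}\frac{H(a)}{h(a)}\,\Big|\,\cF_t\Big]\le\Big(1+\frac{\lambda_\Delta}M\Big)P_t
\qquad\text{whenever }H(a)>0 .
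\end{equation}

\medskip\noindent\emph{One pass.}
Fix $s$. The pass produces a sequence of pairs $(u_t,w_t)$, where $u_t$ is an index of $X_t$. Initially $w_0=P_0$ and $\Pr[u_0=u\mid\cF_0]=X_0(u)^2/P_0$. (The column index in $u_0$ is never used, so the algorithm does not draw it.)

Suppose $u_{t-1}=(a,j)$. When $v_t$ is visited, each vector $x_i$ held by one of its ancestors on a branch not leading to $v_t$ is either the exact contraction of a finished subtree or the chosen column on a capped edge. So the argument $z$ is the contraction of $v_1,\dots,v_{t-1}$ at the indices $a$, with $e$ left free. It follows that $\|Y_e^Tz\|_2^2=h(a)$ and $B=X_t(a,\cdot)$. The next pair is
\[
u_t=(a,J),\qquad w_t=w_{t-1}\widehat H/h(a).
\]
By induction $X_t(u_t)\ne0$ and $w_t>0$ almost surely, so no division by zero occurs. At the end, $(u_n,w_n)=(U_s,W_s)$.

Let $\mu_t(u)=\E[w_t\one_{u_t=u}\mid\cF_0]$ and $\nu_t(u)=\E[w_t^2\one_{u_t=u}\mid\cF_0]$. We claim that
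\begin{equation}\label{eq:inv}
\mu_t(u)=X_t(u)^2
\qquad\text{and}\qquad
\E[\nu_t(u)\mid\cF_t]\le\beta^t\,X_t(u)^2\,P_t .
\end{equation}
Both hold with equality at $t=0$. Let $t\ge1$ and $u=(a,J)$. If $H(a)=0$, all terms vanish. Otherwise, the guarantee of the recursive call gives
\[
\mu_t(u)=\frac{X_t(u)^2}{h(a)}\sum_j\mu_{t-1}(a,j)=X_t(u)^2,
\qquad
\nu_t(u)\le(1+\eta')\frac{X_t(u)^2H(a)}{h(a)^2}\sum_j\nu_{t-1}(a,j).
\]
The factor in front of the last sum is $\cF_{t-1}$-measurable. By induction, the sum has conditional expectation at most $\beta^{t-1}h(a)P_{t-1}$ given $\cF_{t-1}$. Therefore
\[
\E[\nu_t(u)\mid\cF_{t-1}]\le(1+\eta')\,\beta^{t-1}X_t(u)^2\cdot P_{t-1}\frac{H(a)}{h(a)} .
\]
Conditioning on $\cF_t$ and applying \eqref{eq:ratio} proves \eqref{eq:inv}. At $t=n$ we obtain
\begin{equation}\label{eq:pass}
\E[W_s\one_{U_s=u}\mid\cF_0]=X(u)^2,\qquad \E[W_s^2\one_{U_s=u}]\le\beta^nX(u)^2p .
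\end{equation}

\medskip\noindent\emph{Averaging the passes.}
Given all $k$ passes, $W\one_{U=u}$ has expectation $\frac1k\sum_sW_s\one_{U_s=u}$. So $\E[W\one_{U=u}]=X(u)^2$. Given $\cF_0$, the passes are independent, and each $W_s$ has mean $p$ by \eqref{eq:pass}. Hence
\[
\E[W^2\one_{U=u}]=\frac1{k^2}\sum_{s,s'}\E[W_{s'}W_s\one_{U_s=u}]
\le\Big(\frac{\beta^n}k+\frac{k-1}k\Big)X(u)^2p\le(1+\eta)X(u)^2p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Chebyshev's inequality it suffices to have $\eta\le\eps^2/4$. Let $k\ge C_\Delta$ be the least integer with $k^{\Delta-1}\ge C_\Delta n$ and $k^\Delta\ge8C_\Delta n/\eps^2$. Then $\eta\le2C_\Delta n/k^\Delta\le\eps^2/4$. Each core receives
\[
O(k^{\Delta-1})=O\big(n+(n/\eps^2)^{1-1/\Delta}\big)
\]
queries. For the last claim we may assume that $n$ is large. Take the least $k$ with $k^{\Delta-1}\ge C_\Delta n/(\gamma\ln n)$. Then $\eta\le n^\gamma/k\le\frac14n^{-1/(\Delta-1)+2\gamma}\le\eps^2/4$.
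\end{proof}

\subsection{A Variant for Cores of Different Orders}

We now reduce the network to $n$ separate single-core problems. Sketch every bond in both directions. That is, for a directed bond $f$ leaving the core $v$, define $Y_f$ by \eqref{eq:sketch} with fresh Gaussians, using the matrices on the other edges that enter $v$. Every open leg carries $I$. This takes fewer than $2nM$ queries.

Let $p_v$ be the squared Frobenius norm of $A_v$ with each leg capped by its incoming matrix. For a bond $e$ with directions $f$ and $\bar f$, let $p_e=\|Y_f^TY_{\bar f}\|_F^2$. Each of these numbers estimates $p$ at the Monte Carlo rate. In the combination
\[
\widetilde p=\sum_{\text{cores }v}p_v-\sum_{\text{bonds }e}p_e,
\]
all the first-order errors cancel.

\begin{lemma}\label{lem:bethe}
Let $b=3^{\Delta-1}$ and $M\ge bn$. Then $\E\widetilde p=p$ and $\Var\widetilde p=O(n^2/M^2)\,p^2$. Also $\E p_v^2\le3p^2$ for every $v$.
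\end{lemma}

\begin{proof}
First consider the squared norm of a network in which some disjoint subtrees are replaced by their sketches. Remove one outermost layer of sketching. By Lemma~\ref{lem:moments}(a), the old squared norm is a conditionally unbiased estimate of the new one, with relative variance at most $b/M$. There are at most $n$ layers, so
\begin{equation}\label{eq:second}
\text{any such squared norm has second moment at most }(1+b/M)^np^2\le3p^2 .
\end{equation}
This proves the last claim.

View $p$ as the contraction of two copies of the network along their open legs. Let $T_f$ be the subtree behind the directed bond $f$. Sketching replaces the two copies of $T_f$ by $Y_fY_f^T$. Write
\[
Y_fY_f^T=\rho_f+\xi_f,
\]
where $\rho_f$ is the expectation over the Gaussians drawn at $f$ alone. Thus $\rho_f$ is the contraction of two copies of the core that $f$ leaves with the matrices $YY^T$ on its other incoming edges.

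Call a set $S$ of directed bonds \emph{admissible} if the subtrees $T_f$, $f\in S$, are disjoint. Let $p(S)$ be the doubled network with each of these subtrees replaced by $\xi_f$. In particular $p(\emptyset)=p$. Substitute $Y_fY_f^T=\rho_f+\xi_f$ repeatedly, moving away from $v$. This shows that $p_v$ is the sum of $p(S)$ over the admissible $S$ for which $v$ lies in no $T_f$ with $f\in S$. Likewise, $p_e$ is the sum over the admissible $S$ for which no such $T_f$ contains both ends of $e$.

Suppose $r$ cores lie outside $\bigcup_{f\in S}T_f$. If $r\ge1$, they form a subtree, and $p(S)$ occurs in $p_e$ for the $r-1$ bonds of this subtree and the $|S|$ bonds of $S$. If $r=0$, then $S=\{f,\bar f\}$ for some $f$, and the count $r-1+|S|=1$ is again correct. Therefore
\begin{equation}\label{eq:expand}
\widetilde p=\sum_S(1-|S|)\,p(S)=p-\sum_{|S|\ge2}(|S|-1)\,p(S).
\end{equation}

The terms $p(S)$ are orthogonal. To see this, let $S\ne S'$, and choose $f$ in their symmetric difference with $T_f$ maximal. Then $Y_f$ is not used to build $Y_{f'}$ for any other $f'\in S\cup S'$. This follows from maximality if $f'$ is in the symmetric difference, and from admissibility if $f'\in S\cap S'$. So the Gaussians at $f$ enter $p(S)p(S')$ only through one factor $\xi_f$, which has mean zero.

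It remains to bound $\E p(S)^2$. Condition on all Gaussians except those at the bonds in $S$. Each $\xi_f$ is an average of $M$ independent centered matrices $yy^T-\rho_f$. So $p(S)$ is an average of $M^{|S|}$ orthogonal terms. Centering is an orthogonal projection in $L^2$, so the second moment of a term can only grow if each $yy^T-\rho_f$ is replaced by $yy^T$. The term then becomes the squared norm of a tensor contracted with at most $(\Delta-1)|S|$ Gaussian vectors. Lemma~\ref{lem:moments}(a) and \eqref{eq:second} give $\E p(S)^2\le3(b/M)^{|S|}p^2$. There are at most $(2n)^s/s!$ sets of size $s$, so \eqref{eq:expand} yields
\[
\Var\widetilde p\le3p^2\sum_{s\ge2}\frac{(s-1)^2}{s!}\Big(\frac{2bn}M\Big)^s=O(n^2/M^2)\,p^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Choose $M=O(n/\eps)$ so that $\Var\widetilde p\le\eps^2p^2/8$. The terms $p_e$ need no further queries. If $v$ has order $q$, estimate $p_v$ by running $\Peel_q$ on the single capped core, independently of the other cores. By Theorem~\ref{thm:sampler}, relative variance $\eps^2/(24\Delta n_q)$ costs $O((n_q/\eps^2)^{1-1/q})$ queries. Since $\E p_v^2\le3p^2$, these estimates add at most $\eps^2p^2/8$ to the variance. Chebyshev's inequality gives the first claim.

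If all orders are at least $3$, then $n_q\ge n/\Delta$ for some $q\ge3$. The corresponding term is $\Omega(n^{5/3}\eps^{-4/3})$, which is $\Omega(n^2/\eps)$ for $\eps\le1/n$.
\end{proof}

\section{Lower Bounds}

There are at most $\Delta$ terms in Theorem~\ref{thm:lower}, so it suffices to prove each one separately. In the next two statements, the tree and the algorithm are as in that theorem, and $Q$ is the worst-case number of queries.

\begin{theorem}\label{thm:accuracy}
For every $q$ with $n_q\ge1$, we have $Q=\Omega\big(n_q^{2-1/q}\eps^{-2+2/q}\big)$.
\end{theorem}

\begin{theorem}\label{thm:size}
$Q=\Omega(n^2/\log(2n))$, even for $\eps=1/4$.
\end{theorem}

Both proofs use a standard observation. If the input is a linear function of a Gaussian vector with independent coordinates of equal variance, then queries reveal linear functionals of that vector. After orthonormalizing these functionals in the order in which they appear, each new value is Gaussian with the same variance, conditionally on the past. The chain rule then gives the KL divergence between two such inputs as a sum of scalar divergences.

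\subsection{Dependence on the accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Greedily choose a set $S$ of $s\ge n_q/(\Delta^2+1)$ cores of order $q$ whose pairwise distances are at least $3$. Every connected component of the remaining cores has an open leg. Otherwise a leaf of the component, or its only core, would have at least two neighbors in $S$, and these would be at distance $2$.

In each component, choose one open leg and orient the component toward it. Give its other open legs dimension $1$, and let each of its cores output the tensor product of its inputs. Give every leg of the cores in $S$ the dimension $d=\lceil(100s/\eps^2)^{1/q}\rceil$. Up to a regrouping of indices, $X=\bigotimes_{v\in S}A_v$.

Let the entries of the cores in $S$ be independent $N(0,\sigma^2/d^q)$ variables. We test $\sigma^2=1$ against $\sigma^2=\exp(\theta)$, where $\theta=5\eps/s$. We have $p=\sigma^{2s}Z$, where $Z$ is a product of $s$ independent normalized chi-squared variables. It has mean $1$ and variance
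\[
(1+2/d^q)^s-1\le4s/d^q\le\eps^2/25 .
\]
So with probability at least $0.75-0.04$, the algorithm's output is at most $(1+\eps)^2<\exp(2\eps)$ in the first case, and at least $\exp(5\eps)(1-\eps)^2>\exp(2\eps)$ in the second. The two transcripts therefore have total variation distance at least $0.42$, and KL divergence at least $1/3$.

A query reveals at most $d$ linear functionals of the Gaussian entries. Each contributes at most $(\exp(-\theta)-1+\theta)/2\le\theta^2/4$ to the divergence. Hence $Qd\theta^2/4\ge1/3$, and
\[
Q=\Omega\Big(\frac{s^2}{d\eps^2}\Big)=\Omega\big(s^{2-1/q}\eps^{-2+2/q}\big).\qedhere
\]
\end{proof}

\subsection{Dependence on the number of cores}

We split $X$ into additive shares, one for each edge, and place each share in a core. The algorithm will learn a measurement of $X$ only if it makes that measurement on every share.

\medskip\noindent\textbf{The network.}
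Give the root leg dimension $1$. There are $\ell$ other open legs, where $n<\ell\le\Delta n$. Give each of them dimension $r=1000\ell$, and let $\mathcal H=(\R^r)^{\otimes\ell}$. Each edge $e$ factors this space as $E_e\otimes F_e$, where $E_e$ corresponds to the non-root open legs at or below $e$. For every non-root edge, take a \emph{share} $B_e\in\mathcal H$, viewed as a linear map $E_e\to F_e$.

A bond $e$ carries the space $E_e\oplus F_e$, and a non-root open leg carries $E_e\oplus\{0\}$. The core with child edges $e_1,\dots,e_c$ is the multilinear map
\begin{equation}\label{eq:gadget}
(x_1,z_1),\dots,(x_c,z_c)\ \longmapsto\
\Big(x_1\otimes\dots\otimes x_c,\ \ \sum_{i}(z_i+B_{e_i}x_i)\big[\textstyle\bigotimes_{j\ne i}x_j\big]\Big).
\end{equation}
Here brackets denote contraction over the factors $E_{e_j}$ of $F_{e_i}$. The root core keeps only the second component, which is a scalar. By induction, a product input $x\in E_e$ produces on the bond $e$ the pair $(x,\sum_fB_f[x])$, summed over the edges $f$ strictly below $e$. Hence
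\[
X=\sum_eB_e .
\]

A query to \eqref{eq:gadget} can be answered from one product with each $B_{e_i}$. The product is with $B_{e_i}^T$ if $e_i$ is the free leg, and with $B_{e_i}$ otherwise. We reveal these products to the algorithm. Let $L_e\subseteq E_e$ and $R_e\subseteq F_e$ be the spans of the vectors multiplied by $B_e$ and by $B_e^T$. Then
\begin{equation}\label{eq:budget}
\sum_em_e\le\Delta Q,\qquad\text{where }m_e=\dim L_e+\dim R_e .
\end{equation}
The functionals observed on $B_e$ span $V_e=L_e\otimes F_e+E_e\otimes R_e$. Let $V=\bigcap_eV_e$.

\begin{lemma}\label{lem:overlap}
Fix subspaces satisfying \eqref{eq:budget}, and let $K=\max(r,\Delta Q)$. If $g_1,\dots,g_\ell\in\R^r$ are independent standard Gaussians, then
\[
\E\,\|\Pi_V(g_1\otimes\dots\otimes g_\ell)\|\le\Delta nK^\Delta\exp\Big(-\frac{\ell^2}{4\Delta Q+2\ell}\Big).
\]
\end{lemma}

\begin{proof}
We first bound $\dim V$. Starting from $V$, impose the conditions $w\in L_e\otimes F_e$ one edge at a time, from the leaves up. When $e$ is reached, the surviving tensors lie in $C_e\otimes F_e$, where $C_e=E_e$ for an open leg and $C_e=\bigotimes_iL_{e_i}$ for a bond. The map $(I-\Pi_{L_e})\otimes I$ sends them into $\big((I-\Pi_{L_e})C_e\big)\otimes R_e$, because they belong to $V_e$. Its kernel consists of the tensors that meet the new condition. So the dimension drops by at most $\dim C_e\cdot\dim R_e\le K^\Delta$. The final survivors lie in the tensor product of the spaces $L_{e_i}$ at the root core, which has dimension at most $K^\Delta$. There are at most $\Delta n$ edges, counting the root, so $\dim V\le\Delta nK^\Delta$.

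Now let $w\in V$ be a unit tensor. Its flattening at an open leg $e$ has rank at most $m_e$, and contracting other legs cannot increase this rank. Consider contracting a unit tensor with a Gaussian vector along a leg of rank at most $m$. The result has norm $(\sum_{i\le m}s_i\zeta_i^2)^{1/2}$, where $s_i\ge0$, $\sum_is_i=1$, and the $\zeta_i$ are independent standard normals. The expected norm is concave and symmetric in $(s_i)$. So it is at most $\E\chi/\sqrt m$, where $\chi=\|(\zeta_1,\dots,\zeta_m)\|_2$.

Since $\E\chi^3=(m+1)\E\chi$, the covariance of $\chi$ and $\chi^2$ equals $\E\chi$. Cauchy--Schwarz gives $(\E\chi)^2\le2m\,(m-(\E\chi)^2)$, and so
\[
\frac{\E\chi}{\sqrt m}\le\Big(1-\frac1{2m+1}\Big)^{1/2}\le\exp\Big(-\frac1{4m+2}\Big).
\]
Contracting the $\ell$ legs in turn and using \eqref{eq:budget}, we obtain
\[
\E|\langle w,g_1\otimes\dots\otimes g_\ell\rangle|\le\exp\Big(-\sum_{e\text{ open}}\frac1{4m_e+2}\Big)\le\exp\Big(-\frac{\ell^2}{4\Delta Q+2\ell}\Big).
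\]
Summing over an orthonormal basis of $V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
At least one query is always needed, so we may assume that $n$ is large. Suppose $Q\le cn^2/\log n$ for a small constant $c=c(\Delta)$. Let $u=20\,g_1\otimes\dots\otimes g_\ell$. The prefactor in Lemma~\ref{lem:overlap} is $n^{O(1)}$, so
\begin{equation}\label{eq:small}
\E\|\Pi_Vu\|<10^{-3}\quad\text{for all subspaces satisfying \eqref{eq:budget}.}
\end{equation}

Let $N$ be a standard Gaussian in $\mathcal H$. We test the null hypothesis $X=N$ against the alternative $X=N+u$. The relative variance of $\|u\|^2$ is $(1+2/r)^\ell-1<0.003$. By Chebyshev's inequality, each of the events $\|N\|^2\le4r^\ell$ and $\|u\|^2\ge100r^\ell$ has probability at least $0.99$. Together they imply $\|N+u\|^2\ge64r^\ell$. Accept the null hypothesis if the algorithm's output is at most $5r^\ell$. This happens with probability at least $0.74$ under the null hypothesis, and at most $0.27$ under the alternative.

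Fix a non-root edge $e_*$. Draw the shares $B_e$ for $e\ne e_*$ independently from $N(0,\sigma^2I)$, and choose $B_{e_*}$ so that the shares sum to $X$. Given $u$, the vector $(X,(B_e/\sigma)_{e\ne e_*})$ is Gaussian with identity covariance. Its mean is $0$ under the null hypothesis and $\mu=(u,0)$ under the alternative. Let $\mathcal U$ be the span of the observed functionals of this vector. Adding any $\delta_e\in V_e^\perp$ to $B_e$ leaves the observations unchanged. Therefore
\[
\|\Pi_{\mathcal U}\mu\|^2\le\min_{\delta_e\in V_e^\perp}\Big\{\Big\|u-\sum_e\delta_e\Big\|^2+\frac1{\sigma^2}\sum_e\|\delta_e\|^2\Big\}
=u^T(I+\sigma^2\Lambda)^{-1}u,
\]
where $\Lambda=\sum_e\Pi_{V_e^\perp}=\sum_e(I-\Pi_{L_e})\otimes(I-\Pi_{R_e})$. The kernel of $\Lambda$ is $V$.

We need one value of $\sigma$ that works for all the subspaces the algorithm might choose. The families $(L_e,R_e)_e$ satisfying \eqref{eq:budget} form a compact set, namely a finite union of products of Grassmannians. On this set the function
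\[
G_\sigma=\E_u\big(u^T(I+\sigma^2\Lambda)^{-1}u\big)^{1/2}
\]
is continuous, and it decreases to $\E\|\Pi_Vu\|$ as $\sigma\to\infty$. By \eqref{eq:small}, the nested compact sets $\{G_\sigma\ge10^{-3}\}$ have empty intersection. So one of them is empty, and we fix that $\sigma$.

Given $u$, stop the algorithm just before any query that would make $\|\Pi_{\mathcal U}\mu\|$ exceed $0.1$. Under the null hypothesis, the unstopped transcript is independent of $u$. Markov's inequality then shows that stopping has probability at most $0.01$. For every $u$, the stopped transcripts under the two hypotheses have KL divergence at most $0.1^2/2$, and hence total variation distance at most $0.05$. So under the alternative, the algorithm runs to completion and accepts the null hypothesis with probability at least $0.74-0.01-0.05>0.27$. This is a contradiction.
\end{proof}

\section{General Tensor Networks}\label{sec:general}

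Finally, consider a network of $n$ explicit real or complex tensors on an arbitrary graph. Fix a sequence of pairwise contractions that computes one entry of $X$. Let $\mathsf C$ be the size of the input plus the cost of this sequence, with each step performed as a classical matrix product. Computing $\|X\|_F^2$ exactly along the same sequence squares every bond dimension, and can cost on the order of $\mathsf C^2$.

To bound the running time we use a known result on rectangular matrix multiplication. Let $\omega(1,1,b)$ be the exponent for multiplying an $m\times m$ matrix by an $m\times m^b$ matrix. It is unchanged when the three dimensions are permuted.

\begin{importedtheorem}[\cite{LR83}]\label{imp:lr}
$\omega(1,1,b)-b\to1$ as $b\to\infty$.
\end{importedtheorem}

\begin{corollary}\label{cor:general}
Let $m=n+n^{2/3}\eps^{-4/3}$. With probability at least $3/4$, a $(1\pm\eps)$ approximation to $\|X\|_F^2$ can be computed by running each step of the sequence, or its adjoints, $O(m)$ times, together with dense linear algebra. For every $\gamma>0$ there is a constant $\kappa$ such that the total number of arithmetic operations and random draws is $O(\mathsf C\,m^{1+\gamma}+n\,m^\kappa)$.
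\end{corollary}

\begin{proof}
Regard each input tensor as a matrix from its open indices to its bond indices, and each pairwise contraction as a core of order $3$. The last contraction has a root leg of dimension $1$. Complex vectors are split into real and imaginary parts, in which case the root leg has dimension $2$. The result is a tree network with $2n-1$ cores, $\Delta=3$, and the same norm. By the proof of Theorem~\ref{thm:main}, each core receives $O(m)$ queries. An adjoint of a matrix product is a matrix product with the same three dimensions, so the queries cost $O(\mathsf Cm)$ in total.

Run the $k$ passes in lockstep, and do the same inside the recursive calls. The queries to a core then fall into $O(1)$ batches. An edge of dimension $D$ requires $O(1)$ products of $Y_e$ or $Y_e^T$ with a block of $O(m)$ vectors, and $O(Dm+m^2)$ other operations. By Imported Theorem~\ref{imp:lr}, there is an integer $b$ with $\omega(1,1,b)<b+1+\gamma$. Cutting the dimension $D$ into pieces of size about $m^b$, each product costs $O(Dm^{1+\gamma}+m^{b+1+\gamma})$. The dimensions of the edges sum to $O(\mathsf C)$.
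\end{proof}

The recursive sketch alone runs each step $O(n/\eps^2)$ times. The gain in total running time relies on fast matrix multiplication and on $\mathsf C$ being large compared with $m$. With classical multiplication, the work outside the queries is $O(Dm^2)$ on an edge of dimension $D$, as in Hutch++. Also, Theorem~\ref{thm:lower} concerns black-box cores, so it does not rule out faster algorithms for explicit networks.

One instance of Corollary~\ref{cor:general} is a noisy quantum circuit on a product input state. Write each noisy gate as a tensor with one open leg that indexes its Kraus operators, and fix an output string. Then $\|X\|_F^2$ is the probability of that string, and each entry of $X$ is a network of the same shape as a noiseless amplitude. The corollary estimates this probability to relative error $\eps$, however small the probability is, using any contraction order for the noiseless amplitude.

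\begin{thebibliography}{MMMW21}\small

\bibitem[AKK+20]{AKK20} T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.

\bibitem[BKO26]{BKO26} Z. Bujanovi\'c, D. Kressner, and H. Oli\'c. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.

\bibitem[CDF26]{CDF26} P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

\bibitem[CEMT26]{CEMT26} C. Cama\~no, E. Epperly, R. Meyer, and J. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

\bibitem[CHMP26]{CHMP26} T. Chen, D. Halikias, C. Musco, and D. Persson. Hutch\#: Optimal non-adaptive Frobenius norm estimation. arXiv:2609.28472, 2026.

\bibitem[ETW24]{ETW24} E. Epperly, J. Tropp, and R. Webber. XTrace: Making the most of every sample in stochastic trace estimation. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.

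\bibitem[Fer15]{Fer15} A. Ferris. Unbiased Monte Carlo for the age of tensor networks. arXiv:1507.00767, 2015.

\bibitem[FMP+23]{FMP23} M. Fr\'ias-P\'erez, M. Mari\"en, D. P\'erez-Garc\'ia, M. C. Ba\~nuls, and S. Iblisdir. Collective Monte Carlo updates through tensor network renormalization. \emph{SciPost Physics}, 14, 2023.

\bibitem[Gir87]{Gir87} D. Girard. Un algorithme rapide pour le calcul de la trace de l'inverse d'une grande matrice. Research report, IMAG, Grenoble, 1987.

\bibitem[HNGN26]{HNGN26} M. Heddes, I. Nunes, T. Givargis, and A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.

\bibitem[Hut90]{Hut90} M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 19, 1990.

\bibitem[JPWZ21]{JPWZ21} S. Jiang, H. Pham, D. Woodruff, and Q. Zhang. Optimal sketching for trace estimation. \emph{NeurIPS}, 2021.

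\bibitem[LR83]{LR83} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.

\bibitem[Mey24]{Mey24} R. Meyer. \emph{Towards Optimal Matrix-Vector Complexity in Numerical Linear Algebra}. PhD thesis, New York University, 2024.

\bibitem[MMMW21]{MMMW21} R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.

\bibitem[MS22]{MS22} L. Ma and E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. \emph{NeurIPS}, 2022.

\bibitem[MSW25]{MSW25} R. Meyer, W. Swartworth, and D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. \emph{ICML}, 2025.

\bibitem[MWZ24]{MWZ24} A. Mahankali, D. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. \emph{ITCS}, 2024.

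\bibitem[NLS15]{NLS15} C. Naesseth, F. Lindsten, and T. Sch\"on. Nested sequential Monte Carlo methods. \emph{ICML}, 2015.

\bibitem[PCK22]{PCK22} D. Persson, A. Cortinovis, and D. Kressner. Improved variants of the Hutch++ algorithm for trace estimation. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.

\bibitem[WZ20]{WZ20} D. Woodruff and A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. \emph{ICML}, 2020.

\bibitem[WZZ22]{WZZ22} D. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. \emph{NeurIPS}, 2022.

\bibitem[YFW05]{YFW05} J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

We may assume $\|B\|_F=1$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normals, and let $Z=\zeta_1^2\cdots\zeta_c^2$. After one leg of $B$ is contracted with a Gaussian vector, the squared norm is distributed as $\sum_is_i\zeta_i^2$, where $s_i\ge0$ and $\sum_is_i=1$. It has mean $1$, and Jensen's inequality gives $\E\varphi(\sum_is_i\zeta_i^2)\le\E\varphi(\zeta_1^2)$ for convex $\varphi$. The function $x\mapsto\E\varphi(x\zeta_1^2)$ is again convex, so we can iterate over the legs and obtain
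\begin{equation}\label{eq:convex}
\E\,\varphi\big(\|B(g_1,\dots,g_c)\|_F^2\big)\le\E\,\varphi(Z).
\end{equation}
Taking $\varphi(x)=x^2$ proves (a).

For (b), let $\phi(s)=\E\exp(-sZ)$ and $\psi_\tau(s)=(1+\tau s)^{-1/\tau}$. We claim that $\phi\le\psi_\tau$ on $[0,\infty)$ for some $\tau=\tau(c)$. First take $\tau=3^c+2$. Near zero,
\[
\phi(s)=1-s+\tfrac{3^c}2s^2+o(s^2),\qquad\psi_\tau(s)=1-s+\tfrac{1+\tau}2s^2+o(s^2),
\]
so the inequality holds for small $s$. It also holds for large $s$, since $\phi(s)\le s^{-1/4}\E Z^{-1/4}$, this expectation is finite, and $\tau>4$. On the compact interval in between, $\phi$ is bounded away from $1$. As $\tau\to\infty$, the function $\psi_\tau$ increases pointwise and tends to $1$ uniformly on that interval. This proves the claim.

The case $B'=0$ is trivial, so assume $\|B'\|_F=1$. Let $a_j$ and $a_j'$ be the $j$th squares in $h(B)$ and $h(B')$. By \eqref{eq:convex}, $\E\exp(-sa_j)\le\psi_\tau(s)$. Note that $a_1'$ has mean $1$ and is independent of $a_2,\dots,a_M$. By symmetry, for $M>\tau+1$,
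\[
\E\frac{h(B')}{h(B)}=M\,\E\frac{a_1'}{a_1+\dots+a_M}
\le M\,\E\frac1{a_2+\dots+a_M}
\le M\int_0^\infty\psi_\tau(s)^{M-1}\,ds=\frac M{M-1-\tau}.
\]
Let $\lambda_\Delta=2+2\max_{c\le\Delta}\tau(c)$. For $M\ge\lambda_\Delta$, the right side is at most $1+\lambda_\Delta/M$. \qed

\end{document}
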